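# Exact Encodings of Markov Logic Networks in Possibilistic Logic: Optimal Size and a Graph Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuželka, Davis and Schockaert encode a Markov logic network (MLN) as a possibilistic logic theory that reproduces maximum a posteriori (MAP) inference whenever the evidence and the queried clause together have at most $k+1$ literals. We remove the restriction on the query and determine the optimal number of formulas. For an MLN with $n$ atoms, $\sum_{i\le k}\binom ni$ formulas of polynomial length answer every query under every evidence set of at most $k$ literals. For each $k<n$ this number is exactly optimal in the worst case, even if only literals are queried and auxiliary atoms are allowed. We also determine when the bound on the evidence can be dropped. The MLNs whose graphs lie in a minor-closed class have exact encodings of polynomial size if and only if the class omits some star and some subdivided claw. In particular, paths need only quadratically many formulas, while trees with three leaves can need exponentially many.

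## 1 INTRODUCTION

Markov logic [17] and possibilistic logic [4] both use weighted formulas to rank possible worlds. The former charges a world the sum of the weights it violates, and the latter charges the largest of them. A possibilistic conclusion is therefore a classical consequence of the formulas above some weight, whereas a MAP conclusion may depend on a trade-off among all the formulas.

Kuželka, Davis and Schockaert [12] studied how to translate the first kind of theory into the second. Their general translation is exponential. Their main compact translation has up to two formulas for each of the $\sum_{i\le k}2^i\binom ni$ consistent sets of at most $k$ literals, besides the hard rules. By their Proposition 3, it agrees with MAP inference on evidence $E$ and query $\bigvee C$ whenever $E$ and $C$ are sets of literals with $|E|+|C|\le k+1$. Longer queries can be answered incorrectly.

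**Example 1.** Let the MLN consist of the formula $x_1\vee x_2\vee x_3$ with weight 1, and let $k=1$. No evidence set with at most one literal has a non-trivial literal among its MAP consequences, so the translation contains only tautologies. It misses the MAP consequence $x_2\vee x_3$ of the evidence $\neg x_1$.

Each further literal in the query thus raises the exponent in the size bound by one. In this paper we show that this cost can be avoided, and we determine how many formulas are needed. Write
$$N(n,k)=\sum_{i=0}^k\binom ni .$$
There are two main results.

- **Bounded evidence (Proposition 1).** At most $N(n,k)$ formulas of polynomial length, over the original atoms, reproduce all MAP consequences of all evidence sets with at most $k$ literals. For a single MLN with $n$ formulas and every $k<n$, no theory with fewer formulas meets even the weaker guarantee of [12].
- **Unbounded evidence (Proposition 4).** We characterize the minor-closed classes of graphs on which a theory of polynomial size can handle every set of literals. On all other minor-closed classes, $2^{n/5}$ formulas can be necessary.

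The lower bounds need no complexity assumption. The formulas in our theories are thresholds on the violated weight, rather than short rules. Some such change is unavoidable, since we show that clauses over the original atoms require exponential size even without evidence.

Section 2 fixes the notation. Sections 3 and 4 treat bounded and unbounded evidence, Section 5 works through two examples, and Section 6 discusses earlier work.

## 2 BACKGROUND

### 2.1 MARKOV LOGIC

A ground MLN $\mathcal M$ is a set of $m$ pairs $(F,w)$, where $F$ is a propositional formula over $n$ given atoms and $w\in(0,+\infty]$. Positivity is no restriction, since $(F,-w)$ can be replaced by $(\neg F,w)$. Formulas of infinite weight are *hard rules*. We write $\|\mathcal M\|$ for the total length of the formulas. First-order MLNs are treated through their groundings.

The *cost* of a world $\omega\in\{0,1\}^n$ is
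$$c(\omega)=\sum_{(F,w)\in\mathcal M,\ \omega\not\models F}w,$$
and its probability is proportional to $e^{-c(\omega)}$. An *evidence set* is a set of formulas $E$ that is consistent with the hard rules. We write $c(E)$ for the least cost of a model of $E$, and $\max(\mathcal M,E)$ for the set of models that attain it. Following [5], $(\mathcal M,E)\vdash_{MAP}\alpha$ means that $\alpha$ holds throughout $\max(\mathcal M,E)$.

Let $\mathcal L_k$ be the family of evidence sets that consist of at most $k$ literals. The *graph* of $\mathcal M$ has the atoms as its vertices, with two atoms adjacent if they occur in a common formula.

### 2.2 POSSIBILISTIC LOGIC

A theory $\Theta$ is a finite set of pairs $(\alpha,\lambda)$, with $\alpha$ a formula and $\lambda\in[0,1]$. Its *levels* are the distinct weights it uses, so it has at least as many formulas as levels. The cut $\Theta_\lambda$ is the set of formulas of weight at least $\lambda$.

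Given $E$, let $\lambda$ be least, among the levels and the number 1, such that $\Theta_\lambda\cup E$ is satisfiable. Then $(\Theta,E)\vdash_{poss}\alpha$ means that $\Theta_\lambda\cup E\models\alpha$. If there is no such $\lambda$, every formula is derived.

We say that $\Theta$ *captures* $\mathcal M$ on a family $\mathcal E$ of evidence sets if
$$(\mathcal M,E)\vdash_{MAP}\alpha\quad\text{iff}\quad(\Theta,E)\vdash_{poss}\alpha$$
for all $E\in\mathcal E$ and all formulas $\alpha$ over the atoms of $\mathcal M$. It *weakly captures* $\mathcal M$ if this holds for all literals $\alpha$ over these atoms. Unless stated otherwise, $\Theta$ may use auxiliary atoms. Any theory with the guarantee of [12, Proposition 3] weakly captures $\mathcal M$ on $\mathcal L_k$.

## 3 ENCODING NETWORKS FOR BOUNDED EVIDENCE

For a real number $\rho$, let $\tau_\rho$ be a formula over the atoms of $\mathcal M$ whose models are the worlds of cost at most $\rho$. It can be chosen of length $\|\mathcal M\|^{O(1)}$, with an absolute exponent, because of two classical facts:

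- Every linear threshold function of $m$ Boolean variables can be represented with integer weights and a threshold of $O(m\log m)$ bits [15].
- The sum of $m$ such integers can be computed, and compared with a constant, by a circuit of fan-in two and depth $O(\log m)$ [19].

Unfolding this circuit gives a formula of length $m^{O(1)}$. To obtain $\tau_\rho$, we substitute the negated soft formulas for its variables and conjoin the hard rules.

**Transformation 1.** Given $\mathcal M$ and a family $\mathcal E$ of evidence sets, let $\rho_1<\dots<\rho_s$ be the distinct values of $c(E)$ for $E\in\mathcal E$. Define
$$\Delta(\mathcal M,\mathcal E)=\Big\{\Big(\tau_{\rho_j},\frac{j}{s+1}\Big)\ \Big|\ 1\le j\le s\Big\}.$$

The values $\rho_j$ can be found with one MAP computation per evidence set.

**Proposition 1.** *Let $0\le k<n$.*

*(i) For every ground MLN $\mathcal M$ with $n$ atoms, $\Delta(\mathcal M,\mathcal L_k)$ has at most $N(n,k)$ formulas, each of length $\|\mathcal M\|^{O(1)}$, and no auxiliary atoms. It captures $\mathcal M$ on $\mathcal L_k$, and more generally on all evidence that is equivalent to a disjunction of conjunctions of at most $k$ literals.*

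*(ii) There is an MLN with $n$ atoms and $n$ formulas, independent of $k$, such that every theory that weakly captures it on $\mathcal L_k$ has at least $N(n,k)$ levels.*

We prove the two parts in turn, each after a lemma.

### 3.1 CORRECTNESS AND SIZE

**Lemma 1.** *The theory $\Delta(\mathcal M,\mathcal E)$ captures $\mathcal M$ on all evidence sets $E$ with $c(E)\in\{\rho_1,\dots,\rho_s\}$. Moreover, $s$ is at most the dimension of the real vector space spanned by the indicator functions of the model sets of the members of $\mathcal E$.*

*Proof.* Each $\tau_{\rho_i}$ entails the later ones, so the cut at $i/(s+1)$ is equivalent to $\tau_{\rho_i}$. If $c(E)=\rho_j$, this cut is consistent with $E$ exactly when $i\ge j$. Inference therefore uses $E\cup\{\tau_{\rho_j}\}$, whose set of models is $\max(\mathcal M,E)$.

Next, choose $E_i\in\mathcal E$ with $c(E_i)=\rho_i$, and choose $\omega_i\in\max(\mathcal M,E_i)$. Then $\omega_i\models E_i$. For $j>i$ we have $\omega_i\not\models E_j$, because $c(\omega_i)<c(E_j)$. The values of the indicator functions of $E_1,\dots,E_s$ at $\omega_1,\dots,\omega_s$ thus form a triangular matrix with unit diagonal. Hence these functions are linearly independent. ∎

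*Proof of Proposition 1(i).* The indicator function of a set of at most $k$ literals is a multilinear polynomial of degree at most $k$. These polynomials form a space of dimension $N(n,k)$. The cost of a disjunction equals the cost of one of its disjuncts. Both claims now follow from Lemma 1. ∎

### 3.2 OPTIMALITY

A *chain of length $s$* in $\mathcal E$ consists of worlds $\omega_0,\dots,\omega_s$ and sets $E_0,\dots,E_{s-1}\in\mathcal E$ such that, for each $j<s$,
$$\max(\mathcal M,E_j)=\{\omega_j\},\qquad \omega_{j+1}\models E_j,\qquad \omega_{j+1}\neq\omega_j .$$

**Lemma 2.** *If there is a chain of length $s$ in $\mathcal E$, then every theory that weakly captures $\mathcal M$ on $\mathcal E$ has at least $s$ levels.*

*Proof.* Let $\Gamma_1\supseteq\dots\supseteq\Gamma_L$ be the cuts of the theory at its $L$ levels, and put $\Gamma_{L+1}=\emptyset$. Let $r(\omega)$ be the least $i$ such that $\omega$ extends, on the auxiliary atoms, to a model of $\Gamma_i$.

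From $E_j$ the theory derives, over the original atoms, exactly the literals of $\omega_j$. In particular it does not derive everything, so it uses the cut $\Gamma_i$ with $i=\min\{r(\omega)\mid\omega\models E_j\}$. Every model of $E_j$ that attains this minimum extends to a model of $\Gamma_i\cup E_j$, and must therefore equal $\omega_j$. Hence $r(\omega_j)<r(\omega_{j+1})$. So $r$ takes at least $s+1$ values in $\{1,\dots,L+1\}$. ∎

*Proof of Proposition 1(ii).* Put $y_i=x_i\oplus\dots\oplus x_n$ and $y_{n+1}=0$, so that $x_i=y_i\oplus y_{i+1}$. Consider the MLN
$$\{(\neg y_i,\,2^{i-1})\mid 1\le i\le n\},$$
which orders the worlds by the reflected Gray code. For $A\subseteq\{1,\dots,n\}$, let $\omega_A$ be the unique world in which $y_i=1$ exactly for $i\in A$. Its cost is $\sum_{i\in A}2^{i-1}$. Let $E_A$ consist of the literals of $\omega_A$ on the atoms $x_i$ with $i\in A$.

We first show that $\max(\mathcal M,E_A)=\{\omega_A\}$. Suppose that $\omega_{A'}\models E_A$ with $A'\ne A$, and let $i$ be the largest element of $A\triangle A'$. The two worlds differ on $x_i$, so $i\notin A$. Thus $i\in A'$, and $\omega_{A'}$ has the higher cost.

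Now list the $N(n,k)$ sets of size at most $k$ by increasing cost. Let $A'$ immediately follow $A$, and let $i$ be the largest element of $A\triangle A'$, so that $i\in A'\setminus A$.

- The set $A'$ has no element below $i$. Otherwise, deleting that element would give a set strictly between $A$ and $A'$ in the list.
- The elements of $A$ below $i$ form an interval $\{a,\dots,i-1\}$, where $a=i$ if there are none. Otherwise some $j\in A$ has $j+1\notin A$ and $j+1<i$, and replacing $j$ by $j+1$ would again give a set in between.

Hence $A\triangle A'=\{a,\dots,i\}$. The two worlds therefore differ only on $x_i$ and, if $a>1$, on $x_{a-1}$. Neither index lies in $A$, so $\omega_{A'}\models E_A$.

Finally, for the last set $A$ in the list, $E_A$ has a second model because $k<n$. Appending it gives a chain of length $N(n,k)$ in $\mathcal L_k$, and Lemma 2 applies. ∎

Since $N(n,k)\le(en/k)^k$, the next result shows that restricting MLNs to two-literal clauses saves at most a factor $(2e)^k$.

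**Proposition 2.** *For $1\le k<n$ there is an MLN on $n$ atoms, consisting of clauses with at most two literals, such that every theory that weakly captures it on $\mathcal L_k$ has at least $\lfloor n/k\rfloor^k$ levels.*

*Proof.* Let $\ell=\lfloor n/k\rfloor$. Use atoms $x_{j,i}$ for $1\le j\le k$ and $1\le i\le\ell$, with hard rules $x_{j,i+1}\to x_{j,i}$. Fix any remaining atoms by hard unit clauses. A world that satisfies the hard rules is determined by the digits $d_j=\sum_i x_{j,i}$, and the parity of $d_j$ is $\pi_j=\sum_i(-1)^{i+1}x_{j,i}$. Put $\pi_{k+1}=0$ and
$$e_j=d_j+\pi_{j+1}(\ell-2d_j).$$
Thus $e_j=d_j$ if $\pi_{j+1}=0$, and $e_j=\ell-d_j$ otherwise. We take $\sum_j(\ell+1)^{j-1}e_j$ as the cost. This is a quadratic polynomial in the atoms, so up to an additive constant it is realized by weighted clauses with at most two literals.

For such a world $\omega$, let $E_\omega$ contain one literal for each $j$ with $e_j>0$. This literal is $x_{j,d_j}$ if $\pi_{j+1}=0$, and $\neg x_{j,d_j+1}$ otherwise. Take any other model of $E_\omega$ and the hard rules, and the highest digit $j$ in which it differs from $\omega$. It has a larger $e_j$ and the same $e_{j+1},\dots,e_k$, and hence a larger cost. So $\max(\mathcal M,E_\omega)=\{\omega\}$.

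Start with all digits zero. Repeatedly take the least $j$ with $e_j<\ell$, and change $d_j$ by one so that $e_j$ grows. A step from $\omega$ preserves $E_\omega$, so we obtain a chain, which ends when all $e_j$ equal $\ell$. A step on digit $j>1$ resets $e_{j-1}$ from $\ell$ to 0, and affects only $e_j$ and $e_{j-1}$. It is therefore followed by $\ell$ steps on digit $j-1$ before digit $j$ moves again or the process ends. Digit $k$ moves $\ell$ times, so there are at least $\ell^k$ steps. Apply Lemma 2. ∎

### 3.3 CLAUSAL THEORIES

**Proposition 3.**

*(i) Suppose that the finite weights of $\mathcal M$ are integers with sum less than $2^b$, where $b\ge1$. With auxiliary atoms, $\mathcal M$ is captured on $\mathcal L_k$ by a theory with at most $N(n,k)$ levels and $O(\|\mathcal M\|+(m+N(n,k))b)$ clauses, each with at most three literals.*

*(ii) For even $n$, there is an MLN consisting of $O(n^2)$ clauses with at most two literals such that every clausal theory without auxiliary atoms that captures it on $\mathcal L_0$ has at least $\binom{n}{n/2+1}$ clauses.*

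*Proof.* (i) A circuit with $O(\|\mathcal M\|+mb)$ binary gates evaluates the formulas and adds up the violated finite weights. Each $\tau_{\rho_j}$ then takes $O(b)$ further gates. Introduce an atom for each gate, and give the clauses that define these atoms the weight $s/(s+1)$. Assert the output for $\tau_{\rho_j}$ by a unit clause of weight $j/(s+1)$. The cuts have the same models on the original atoms as those of Transformation 1.

(ii) Take the cost $(\sum_ix_i-n/2)^2$, up to a constant. Some cut must have as its models exactly the worlds with $n/2$ true atoms. So each world with $n/2+1$ true atoms falsifies a clause of this cut. Suppose that two such worlds $\omega\ne\omega'$ falsify the same clause. An atom that is true in $\omega$ and false in $\omega'$ cannot occur in that clause. Making this atom false in $\omega$ gives a world with $n/2$ true atoms that falsifies the clause, a contradiction. ∎

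## 4 ENCODING NETWORKS FOR UNBOUNDED EVIDENCE

We now allow every set of literals as evidence, so the family is $\mathcal L_n$. Let $S_t$ be the star with $t$ leaves. Let $T_t$ be the *tripod* (or subdivided claw) formed by three paths of $t$ edges that share one endpoint. A class of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges.

**Proposition 4.** *Let $\mathcal G$ be a minor-closed class of graphs.*

*(i) Suppose that $\mathcal G$ contains all stars or all tripods. Then, for infinitely many $n$, there is an MLN with $n$ atoms and graph in $\mathcal G$ such that every theory that weakly captures it on $\mathcal L_n$ has at least $2^{n/5}$ levels. The MLN has $n-1$ formulas of the form $u\leftrightarrow v$, with integer weights of $O(n)$ bits.*

*(ii) Otherwise, every MLN with $n\ge2$ atoms and graph in $\mathcal G$ is captured on $\mathcal L_n$ by a theory of total length $n^{O(1)}$ without auxiliary atoms. The exponent depends only on $\mathcal G$, and not on the weights.*

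Throughout this section, an edge is a *wall* of a world if its endpoints have different truth values in that world.

### 4.1 STARS AND TRIPODS

A *spider MLN* has a central atom $v_0$ and a number of paths, called legs, that start at $v_0$ and are otherwise disjoint. Each edge $uv$ carries the formula $u\leftrightarrow v$. The weights are finite and strictly decrease along each leg, away from the centre. A world is specified by freely choosing the value of the centre and the set of walls. Its cost is the total weight of its walls.

Call two worlds *linked* if they differ at the centre and each leg satisfies one of the following conditions:

- Neither world has a wall on the leg.
- Their sets of walls on the leg differ in exactly one edge, and neither world has a wall on the leg nearer to the centre than this edge.

**Lemma 3.** *Let $\omega$ and $\omega'$ be linked, with $c(\omega)<c(\omega')$, and let $E$ be the set of their common literals. Then $\max(\mathcal M,E)=\{\omega\}$.*

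*Proof.* Once the centre is fixed, the legs can be optimized separately. On a leg of the first kind, $E$ fixes nothing, and the unique optimum has no wall.

Consider a leg $v_0v_1\cdots$ of the second kind, with distinguished edge $v_{i-1}v_i$. Here $E$ fixes exactly $v_i,v_{i+1},\dots$. If $v_0=v_i$, the unique optimum has no wall among the first $i$ edges. Otherwise at least one of these edges is a wall, and the unique optimum uses only the lightest, which is $v_{i-1}v_i$.

So for each value of the centre, the unique best model of $E$ is whichever of $\omega$ and $\omega'$ has that value. ∎

By Lemmas 2 and 3, it suffices to find long sequences of worlds of increasing cost in which consecutive worlds are linked.

*Proof of Proposition 4(i).* **Stars.** Take two groups of $d$ leaves, each with edge weights $1,2,\dots,2^{d-1}$. For $0\le j<2^d$, give the centre the value $j\bmod2$ in $\omega_j$. Let the walls of $\omega_j$ spell $j$ in binary, using the first group if $j$ is even and the second if $j$ is odd. Then $c(\omega_j)=j$, and consecutive worlds are linked. With $n=2d+1$ and $d\ge2$, we need at least $2^d-1\ge2^{n/5}$ levels.

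**Tripods.** We simulate a depth-first traversal of the complete binary tree of depth $d\ge1$. One leg holds the stack, and the other two take turns holding the control state.

At each moment, the traversal is at a node $\sigma\in\{0,1\}^h$ and has finished $q\in\{0,1,2\}$ of its children, with $q=0$ if $h=d$. Entering a node at depth $i$, traversing its subtree and leaving it takes $R_i=2^{d-i+2}-2$ steps. With $R_{d+1}=0$, the number of steps taken so far is therefore
$$j=h+\sum_{i=1}^h\sigma_iR_i+qR_{h+1}. \tag{1}$$
It runs from 0 to $2R_1=2^{d+2}-4$.

Put $K=2^{d+1}$ and $C=Kd^2+1$. The stack leg has an edge $(i,z)$ of weight $iK+zR_i$ for each $1\le i\le d$ and $z\in\{0,1\}$. Since $0<R_i<K$, these weights are distinct, and edges with larger $i$ are heavier. To each of the $3d+1$ states $(h,q)$ we assign the positive number
$$w(h,q)=C+h+qR_{h+1}-Kh(h+1)/2 .$$
The second leg has one edge for each value of $w(h,q)$ with $h$ even, and that value is its weight. The third leg is defined in the same way for odd $h$. On every leg the edges are arranged by decreasing weight. The graph is a subgraph of a tripod, and $2d<n\le5d+2$.

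Suppose that the traversal is at $(\sigma,q)$ after $j$ steps. In $\omega_j$, give the centre the value $h\bmod 2$. Put walls on the stack edges $(i,\sigma_i)$ for $i\le h$, and on the edge of weight $w(h,q)$ in the leg for the parity of $h$. The terms $iK$ cancel against $-Kh(h+1)/2$, so (1) gives $c(\omega_j)=C+j$.

Each step changes $h$ by one, and so flips the centre. On the stack leg it adds or removes one wall, which has the largest index $i$ and is therefore nearest to the centre. One of the other legs loses its only wall, and the remaining leg, which had none, gains one. Consecutive worlds are thus linked, and at least $2^{d+2}-4\ge2^{n/5}$ levels are needed. ∎

### 4.2 REDUCING THE WEIGHTS

To prove part (ii), we replace the cost by a function that takes polynomially many values and has the same minimizers under every set of literals. We may assume that all weights are finite. Indeed, replacing $+\infty$ by a number above the sum of the finite weights leaves $\max(\mathcal M,E)$ unchanged for every evidence set $E$.

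Let $I(\omega,\omega')$ be the set of worlds that satisfy all common literals of $\omega$ and $\omega'$. Two distinct worlds form a *critical pair* if every other world in $I(\omega,\omega')$ costs strictly more than both of them.

**Lemma 4.** *Suppose that, for every critical pair, $c'(\omega)-c'(\omega')$ has the same sign (positive, zero or negative) as $c(\omega)-c(\omega')$. Then $c$ and $c'$ have the same minimizers among the models of any consistent set of literals $E$.*

*Proof.* Let $\omega^*$ minimize $c$ among the models of $E$, and let $\omega\ne\omega^*$ be another model. Among the worlds in $I(\omega,\omega^*)\setminus\{\omega\}$ of cost at most $c(\omega)$, choose $\nu$ nearest to $\omega$ in Hamming distance. Then $\omega,\nu$ is a critical pair. Moreover, $\nu\models E$, and $\nu$ is nearer to $\omega^*$ than $\omega$ is.

Repeating this, we reach $\omega^*$ through critical pairs, with $c$ never increasing. Along this sequence $c'$ never increases either, and it decreases at the same steps. Hence $c'(\omega)\ge c'(\omega^*)$, with equality exactly when $c(\omega)=c(\omega^*)$. ∎

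Fix $t\ge3$, and suppose that the graph $G$ of $\mathcal M$ is connected and has neither $S_t$ nor $T_t$ as a minor. We bring the cost into a normal form.

Let $B$ be the set of vertices whose degree is not 2. If $G$ is a cycle, let $B$ instead consist of one arbitrary vertex. Bankevich and Karpov [1, Theorem 1] proved that a connected graph on at least two vertices, $s$ of which have degree other than 2, has a spanning tree with at least $(s-2)/4+2$ leaves. Contracting the non-leaves of such a tree gives a star, so $|B|<4t$. All degrees are less than $t$. The set $Z$ of vertices within distance $t$ of $B$ therefore satisfies
$$|Z|\le4t\big(1+(t-1)t\big)\le4t^3.$$

Each component of $G-Z$ is a path $v_1\cdots v_{\ell-1}$, attached at its ends to vertices $v_0,v_\ell\in Z$. We call $v_0\cdots v_\ell$ a *thread*. All its vertices have degree 2 and lie at distance at least $t$ from $B$. Each endpoint has a neighbour nearer to $B$, so it lies on only one thread edge. The threads are thus vertex-disjoint paths, and there are at most $|Z|/2$ of them.

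A vertex outside $Z$ lies in no triangle, so a formula that mentions it involves only atoms of a single thread edge. Hence $c$ is a function of the atoms in $Z$ plus, for each thread, an expression
$$\sum_{i=1}^{\ell-1}h_iv_i-\sum_{i=1}^{\ell}J_iv_{i-1}v_i .$$
By renaming $v_1,\dots,v_\ell$ in turn as their negations where necessary, we can assume that all $J_i\ge0$. Put $b_1=0$, $a_i=J_i-b_i$ and $b_{i+1}=h_i-a_i$. The expression then equals
$$\sum_{i=1}^{\ell}\big(a_i(1-v_{i-1})v_i+b_iv_{i-1}(1-v_i)\big)-a_\ell v_\ell .$$
Absorbing the last term into the function on $Z$, we obtain
$$c=g(Z)+\sum_{e=uv}\big(a_e(1-u)v+b_eu(1-v)\big),\qquad a_e+b_e\ge0. \tag{2}$$
Here $g$ depends only on the atoms in $Z$, and $e$ ranges over the thread edges, directed along their threads. An edge contributes to (2) only when it is a wall.

On each thread, *mark* one edge that minimizes $a_e$. Let the vector $\theta$ list the $2^{|Z|}$ entries of the table of $g$, together with $a_e,b_e$ for the marked edges. Its length is bounded in terms of $t$. Let the vector $\xi$ list $a_e,b_e$ for the unmarked edges. Its length is at most $2n$.

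Call a linear form in $(\xi,\theta)$ *sparse* if its coefficients lie in $\{0,\pm1\}$ and at most two coordinates of $\xi$ have a non-zero coefficient.

**Lemma 5.** *For every critical pair, the linear form given by (2) for $c(\omega)-c(\omega')$ is sparse.*

*Proof.* Let $D$ be the set of atoms on which the two worlds differ, and write $\omega^S$ for $\omega$ with the atoms in $S$ flipped. For $\emptyset\ne S\subsetneq D$, criticality gives
$$c(\omega^S)+c(\omega'^S)>c(\omega)+c(\omega'). \tag{3}$$
A term of the cost that avoids $S$, or avoids $D\setminus S$, contributes equally to both sides. Some formula must therefore involve both sets. As this holds for every $S$, the induced graph $G[D]$ is connected.

*Claim 1: at most two thread edges have exactly one endpoint in $D$.* Suppose that there are three. Their endpoints in $D$ have degree 2 in $G$. If two of these endpoints coincided, that vertex would be isolated in $G[D]$. It would then be all of $D$, and only two edges would leave $D$. So the three endpoints are distinct and have degree 1 in $G[D]$.

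A minimal subtree of $G[D]$ that contains them has exactly these three leaves. Its branching vertex lies in $B$, and so is at distance at least $t$ from each leaf. Then $G$ contains $T_t$, a contradiction.

*Claim 2: if a thread edge $e$ has both endpoints in $D$ and is a wall, then it is marked.* Note that an edge inside $D$ is a wall of both worlds or of neither. Let $e=v_{i-1}v_i$. Suppose that for some $j$ with $i\le j<\ell$, either $v_{j+1}\notin D$ or $v_jv_{j+1}$ is a wall of $\omega$. Take the least such $j$, and put $S=\{v_i,\dots,v_j\}$.

Then $S\subsetneq D$, the set $S$ avoids $Z$, and every edge $f$ between $S$ and $D\setminus S$ is a wall of both worlds. Each such edge contributes $a_f+b_f\ge0$ to the right side of (3), and nothing to the left side. All other terms of (2) contribute equally to both sides. This contradicts (3).

The same argument applies in the other direction along the thread. So the whole thread lies in $D$, and $e$ is its only wall. One of the two worlds thus reads $0\cdots01\cdots1$ on the thread. Moving its wall to any other edge $f$ of the thread gives a third world in $I(\omega,\omega')$, and changes the cost by $a_f-a_e$. By criticality this change is positive. Hence $e$ is the unique minimizer of $a_e$ on its thread, and is marked.

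Now consider $c(\omega)-c(\omega')$. The function $g$ contributes a difference of two of its entries. A thread edge with no endpoint in $D$ contributes nothing. One with both endpoints in $D$ contributes nothing, or $\pm(a_e-b_e)$ with $e$ marked. At most two thread edges remain, and each contributes $\pm a_e$ or $\pm b_e$. ∎

**Lemma 6.** *Let $\xi\in\mathbb R^q$, $\theta\in\mathbb R^r$ and $p=2q+r+1$. There are integer vectors $\xi',\theta'$, with entries of absolute value at most $2p^{r+1}$, at which every sparse form has the same sign as at $(\xi,\theta)$.*

*Proof.* Put $\xi_0=0$ and $\xi_{-i}=-\xi_i$. Every sparse form can be written as $\xi_i-\xi_j+\gamma\cdot\theta$, with $-q\le i,j\le q$ and $\gamma\in\{0,\pm1\}^r$.

Introduce $p$ independent unknowns, namely $z_{-q},\dots,z_q$ and $y\in\mathbb R^r$. For every triple $(i,j,\gamma)$, require $z_i-z_j+\gamma\cdot y$ to be at least 1, equal to 0, or at most $-1$, according to the sign of $\xi_i-\xi_j+\gamma\cdot\theta$. A large multiple of the given values satisfies this system.

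We use two standard facts [18]. A minimal face of a non-empty polyhedron is the solution set of a subsystem of its constraints, taken as equalities. Also, every square submatrix of the incidence matrix of a directed graph has determinant $0$ or $\pm1$.

By the first fact, the system has a solution in which some unknowns are zero and the others solve a non-singular square system $Ax=\beta$. Here $A$ is a submatrix of the constraint matrix, of order at most $p$, and $\beta$ has entries in $\{0,\pm1\}$. Multiplying this solution by $|\det A|\ge1$ gives another solution.

By Cramer's rule, each non-zero entry of the new solution is, up to sign, the determinant of $A$ with one column replaced by $\beta$. At most $r+1$ columns of that matrix come from $y$ or $\beta$. Expanding along them leaves at most $p^{r+1}$ signed minors of the $z$-columns, and the second fact applies to these. We thus have an integer solution with entries bounded by $p^{r+1}$.

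Set $\xi'_i=z_i-z_{-i}$ for $-q\le i\le q$, and $\theta'=2y$. Then $\xi'_0=0$, $\xi'_{-i}=-\xi'_i$, and
$$\xi'_i-\xi'_j+\gamma\cdot\theta'=(z_i-z_j+\gamma\cdot y)+(z_{-j}-z_{-i}+\gamma\cdot y).$$
Both summands have the sign of $\xi_i-\xi_j+\gamma\cdot\theta$. ∎

*Proof of Proposition 4(ii).* Choose $t\ge3$ with $S_t,T_t\notin\mathcal G$. Then no graph in $\mathcal G$ has either of them as a minor.

Under a set of literals, the connected components of the graph are optimized independently. In each component, write the cost as in (2), and replace $(\xi,\theta)$ by the vectors from Lemma 6. Let $c'$ be the sum of the resulting functions. By Lemmas 4 and 5, $c'$ and $c$ have the same minimizers under every consistent set of literals.

In each component $r$ is bounded in terms of $t$, and $q\le2n$. So $c'$ is integer-valued and bounded in absolute value by $n^{O(1)}$. It is also a linear combination of $O(n)$ indicator functions of conjunctions of bounded length. Up to an additive constant, it is therefore the cost of an MLN $\mathcal M'$ with $\|\mathcal M'\|=O(n)$.

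The theory $\Delta(\mathcal M',\mathcal L_n)$ has $n^{O(1)}$ formulas, each of length $n^{O(1)}$. By Lemma 1 it captures $\mathcal M'$, and hence $\mathcal M$, on $\mathcal L_n$. ∎

## 5 ILLUSTRATIVE EXAMPLES

We first revisit Example 3 of [12]. It has the formulas $F_1=a\to x$ and $F_2=a\to y$ with weight 5, and $F_3=a\wedge b\to\neg y$ with weight 10. Every evidence set in $\mathcal L_2$ has cost 0 or 5, so Transformation 1 gives
$$\big(F_1\wedge F_2\wedge F_3,\ \tfrac13\big),\qquad\big((F_1\vee F_2)\wedge F_3,\ \tfrac23\big).$$
Under the evidence $\{a,b\}$ the first formula is discarded, and the second yields $x\wedge\neg y$. These two formulas answer every query under every evidence set with at most two literals.

Our second example is an MLN whose graph is a path $v_0\cdots v_{n-1}$. Here the argument of Section 4.2 gives a small exponent. Treat the whole path as one thread, and take $b_1$ to be the linear coefficient of $v_0$. Then (2) holds with $g=hv_{n-1}$ plus a constant, for some number $h$.

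For a critical pair, $D$ is an interval. No edge inside $D$ is a wall, since splitting $D$ at such an edge would contradict (3). The cost difference is therefore a signed sum of at most two of the $2n-1$ numbers $h,a_e,b_e$. Replace each non-zero number by its sign times the rank of its absolute value, giving equal values equal ranks. This preserves the signs of all such sums. The new cost is a sum of $n$ integers of absolute value below $2n$, so fewer than $4n^2$ formulas capture the MLN on $\mathcal L_n$. By Proposition 4(i), attaching one further path to an inner vertex can make the required number exponential.

## 6 RELATED WORK

The problem, and the idea of restricting the evidence, are due to Kuželka, Davis and Schockaert [12]. They later learned possibilistic theories from sampled MAP consequences [13] and directly from relational data [14]. Those methods aim at readable theories and do not guarantee agreement with a given MLN.

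Coste-Marquis et al. [3] compare the succinctness of penalty-based and priority-based languages when the entire ordering of worlds must be preserved. In that setting, the formulas $(x_i,2^i)$ already force exponentially many levels. This argument does not apply to evidence made of literals, for which all these weights can be replaced by 1.

Several of our tools are known. The number $N(n,k)$ is also the bound of Junyent, Gómez and Jonsson [9] on the number of novel states in width-$k$ search over binary features. The count in Proposition 1(i) is a form of that bound, proved here by linear algebra in the style of Frankl and Pach [7]. Lemma 2 rests on the principle that an exception must be ranked above its default, as in System Z [16]. The Gray code ordering is the one behind the Klee–Minty cube [11]. Adder encodings like that of Proposition 3(i) are standard [6], and the doubling of variables in Lemma 6 comes from work on systems with two variables per inequality [8].

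Section 4 is closest to work on local search. Kaznatcheev, Cohen and Jeavons [10] reduce the weights of valued constraints while preserving the direction of every single flip. Lemma 4 plays the corresponding role for MAP inference. They also prove that improving sequences of flips have at most quadratic length on Boolean trees, but can be exponentially long at treewidth two. Cohen et al. [2] obtain exponential sequences on triangles that share a vertex. Read backwards, such a sequence is a chain, so these constructions combine with Lemma 2 to give exponential lower bounds on those graphs. On trees, single flips can only give a quadratic bound. Our constructions for stars and tripods exceed it because MAP inference optimizes many atoms at once.

## 7 CONCLUSIONS

For evidence of at most $k<n$ literals, the worst-case number of possibilistic formulas needed to reproduce MAP inference is exactly $\sum_{i\le k}\binom ni$. The number is the same whether the queries are literals or arbitrary formulas. For unrestricted sets of literals, stars and tripods are the only obstructions to polynomial size in a minor-closed class. As MAP inference on trees takes linear time, exponential size can be unavoidable even when inference is easy.

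Two quantitative questions remain open. The total length of the theory in Proposition 1 is shown to be optimal only up to a factor polynomial in $\|\mathcal M\|$. Also, the exponent in Proposition 4(ii) grows rapidly with the size of the excluded star and tripod, and we have not determined its true order.
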